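\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\wn}[1]{\vert #1\vert_w}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{On the weak-to-strong convergence principle without coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak-to-strong convergence principle of Bauschke and Combettes applies to
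coherent sequences of mappings. We show that coherence can be replaced by weak
convergence itself, and we determine at what cost. Let $(T_n)$ be quasi
nonexpansive mappings whose orbits, started at any point and at any time,
converge weakly to common fixed points. We consider deterministic methods which
evaluate $T_n$ only during step $n$, and at most $\kappa_n$ times. In an infinite
dimensional separable Hilbert space, a method converging strongly to a common
fixed point for all such sequences exists if and only if $\kappa_n\to\infty$.
This condition is sufficient in every Banach space. In the same Hilbert setting,
when the set of common fixed points has dimension at most $d$, the exact
condition is $\liminf\kappa_n\ge d+2$. The lower bounds are obtained with
continuous $\TT$-class mappings and, for $d=0$, also with metric projections.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$ and let
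$(T_n)_{n\ge0}$ be mappings of $C$ into itself such that
\begin{equation}\label{qne}
F:=\bigcap_{n\ge0}\Fix(T_n)\neq\emptyset,\qquad
\norm{T_nx-p}\le\norm{x-p}\quad(n\ge0,\ x\in C,\ p\in F).
\end{equation}
Many algorithms for finding a point of $F$ have the form $y_{n+1}=T_ny_n$. They
usually converge weakly. Strong convergence can fail \cite{GL,Hundal}, even after
taking Ces\`aro means \cite{BT}.

Bauschke and Combettes \cite{BC} proved a weak-to-strong convergence principle.
If $(T_n)$ belongs to the $\TT$-class and is \emph{coherent} (see Section
\ref{examples}), then the iteration converges weakly, and its modification by
Haugazeau's method \cite{Haugazeau} converges strongly to $P_Fx_0$. Chancelier
\cite{Chancelier} showed that the same hypothesis governs the CQ algorithm
\cite{NT,SS} and the shrinking projection method \cite{TTK}. For a single
mapping, the demiclosedness that coherence expresses can be weakened to a
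closedness condition \cite{BCW}. A recent account of the principle is in
\cite{Combettes}.

In these results, strong convergence is not deduced from weak convergence. It
comes from a separate hypothesis, which has to be checked for each algorithm and
which fails for several classical weakly convergent ones. We ask whether there is
a principle whose only hypothesis, besides \eqref{qne}, is that the orbits
converge weakly to points of $F$, whatever their starting point and starting
time. As in the algorithms above, $T_n$ is available only during step $n$ and the
method is deterministic.

The answer depends on how many times each $T_n$ may be evaluated. Any number
tending to infinity, however slowly, is enough. A variant of the shrinking
projection method then converges to $P_Fx_0$, and another algorithm converges
strongly to a point of $F$ in an arbitrary Banach space (Theorem \ref{thA}). If
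$\HH$ is separable and $\dim F\le d$, then $d+2$ evaluations give strong
convergence to a point of $F$ (Theorem \ref{thB}). In infinite dimension, $d+1$
evaluations are not enough, even for continuous $\TT$-class mappings and with
unlimited memory (Theorem \ref{thC}). Hence no bounded number is enough for
general $F$. Finally, every method with one evaluation per step fails for some
sequence of metric projections whose orbits all converge weakly to the unique
common fixed point (Theorem \ref{thD}). This applies to the CQ algorithm, to the
shrinking projection method and to Halpern's iteration with any deterministic
choice of parameters.

Several tools are borrowed. The half spaces are those of \cite{NT,TTK}. The
nested restarts of Algorithm \ref{algBanach} follow the finite injury method of
computability theory \cite{Soare}. The lower bounds use resisting oracles
\cite{NY}, an argument of Baire category type, and the slow rotations into new
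dimensions of \cite{GL,Hundal}.

Section \ref{algorithms} contains the algorithms and the statements, and Section
\ref{examples} gives examples. The proofs are in Sections \ref{proofAB},
\ref{proofC} and \ref{proofD}.

\section{Admissible sequences and weak-to-strong algorithms}\label{algorithms}

In the next two definitions, $C$ may be a nonempty closed convex subset of any
real Banach space. An \emph{orbit} is a sequence $(y_n)_{n\ge m}$ with $m\ge0$,
$y_m\in C$ and $y_{n+1}=T_ny_n$.

\begin{defn}
A sequence $(T_n)$ satisfying \eqref{qne} is \emph{admissible} if every orbit
converges weakly to a point of $F$. It is \emph{admissible in mean} if the closed
convex hull of every orbit meets $F$.
\end{defn}

By Mazur's lemma, admissible sequences are admissible in mean. No continuity is
assumed. Under \eqref{qne} we have
\[
F=\{z\in C:\ \norm{T_nx-z}\le\norm{x-z}\text{ for all }n\ge0,\ x\in C\},
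\]
as one sees by taking $x=z$. Thus $F$ is closed, and in a Hilbert space it is
convex. We write $\dim F$ for the dimension of its affine hull.

\begin{defn}
Let $(\kappa_n)$ be nonnegative integers. A \emph{method with budget
$(\kappa_n)$} is a deterministic rule which, at step $n$, asks successively for
the values of $T_n$ at no more than $\kappa_n$ points, and returns a point $x_n$.
Each choice may depend in any way on $C$, on a fixed initial point and on all the
answers received before. The method \emph{solves} $(T_n)$ if $(x_n)$ converges
strongly to a point of $F$.
\end{defn}

Our algorithms use orbits which are restarted when they leave a given ball.

\begin{alg}[Probe]\label{probe}
Given centers $c_n\in C$, radii $\rho_n\ge0$ and a launch time $m$, put $y_m=c_m$
and
\[
y_{n+1}=\begin{cases}
T_ny_n&\text{if }\norm{T_ny_n-c_{n+1}}\le\rho_{n+1},\\
c_{n+1}&\text{otherwise (a restart).}
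\end{cases}
\]
\end{alg}

In a Hilbert space, we keep the half spaces given by all the evaluations:
$C_0=C$ and
\begin{equation}\label{cuts}
C_{n+1}=\{z\in C_n:\ \norm{T_ny-z}\le\norm{y-z}\text{ for every $y$ asked at step }n\}.
\end{equation}
These sets are closed and convex, and $F\subset C_\infty:=\bigcap_nC_n$.

When $\kappa_n\to\infty$, we fix times $m_0<m_1<\cdots$ such that
$\kappa_n\ge j+1$ for $n\ge m_j$. The next two algorithms then have budget
$(\kappa_n)$.

\begin{alg}[Hilbert spaces]\label{algHilbert}
Given $x_0\in C$, put $x_n=P_{C_n}x_0$. For each $j\ge1$, launch at time $m_j$ a
probe with centers $x_n$ and constant radius $1/j$. At step $n$, evaluate $T_n$
at the current points of the probes already launched.
\end{alg}

For Banach spaces, fix a sequence $(\lambda^\ell)_{\ell\ge1}$ of finitely
supported rational probability vectors on $\N$, in which each such vector occurs
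infinitely often.

\begin{alg}[Banach spaces]\label{algBanach}
We run sequences $(y^j_n)_{n\ge m_j}$, $j\ge0$, updated in increasing order of
$j$. The \emph{run} of $y^j$ is the list of its values since its last start, and
$z^j$ is the first point of this run. The sequence $y^0$ is the orbit started at
$x_0\in C$ at time $m_0$. For $j\ge1$, the sequence $y^j$ is started at time $n$
if $n=m_j$, or if $y^{j-1}$ is started at time $n$, or if
$\norm{T_{n-1}y^j_{n-1}-z^j}>2^{-j}$. Otherwise $y^j_n=T_{n-1}y^j_{n-1}$. At its
$\ell$-th start we put
\[
y^j_n=\sum_i\lambda^\ell_i\,u_{\min(i,N)},
\]
where $u_0,\dots,u_N$ is the current run of $y^{j-1}$. For $n\ge m_0$, the output
$x_n$ is the current $z^j$ for the largest $j$ with $m_j\le n$.
\end{alg}

\begin{thm}\label{thA}
Suppose that $\kappa_n\to\infty$ and that $(T_n)$ is admissible in mean.
\begin{itemize}
\item[(i)] In a Hilbert space, Algorithm \ref{algHilbert} converges strongly to $P_Fx_0$.
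\item[(ii)] In any Banach space, Algorithm \ref{algBanach} converges strongly to a point of $F$.
\end{itemize}
\end{thm}

Now let $\HH$ be separable, with orthonormal basis $(e_i)_{i\ge1}$, and put
$\wn{x}^2=\sum_i2^{-i}\ps{x,e_i}^2$. This norm comes from an inner product,
$\wn{x}\le\norm{x}$, and $x_n\rightharpoonup x$ implies $\wn{x_n-x}\to0$. We
denote the associated distance by $\dist_w$. In the next algorithm, each probe
either shows that its limiting center belongs to $F$, or finds a new dimension of
$F$.

\begin{alg}[$d+2$ evaluations]\label{algDim}
Let $y^0$ be the orbit started at $x_0\in C$. For $0\le j\le d$, let $y^{j+1}$ be
the probe, launched at the same time, with the centers $c^j_n$ and the radii
$\rho^j_n$ defined below. Once $C_n$ and $y^0_n$ are known, we compute
$c^0_n,\rho^0_n,y^1_n,c^1_n,\rho^1_n,y^2_n,\dots$ in this order. First,
\[
c^0_n=P_{C_n}x_0,\qquad \rho^0_n=\tfrac12\wn{c^0_n-y^0_n}.
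\]
For $1\le j\le d$, write $c=c^{j-1}_n$ and $\rho=\rho^{j-1}_n$. If $\rho=0$ or if
$y^0_n,\dots,y^j_n$ are affinely dependent, put $c^j_n=c$ and $\rho^j_n=0$.
Otherwise put
\[
L=\max_{m\le n}\sum_{i<j}\norm{y^i_m-y^j_m},\qquad
t=y^j_n+\frac{\rho}{L+(j+1)\rho}\sum_{i<j}(y^i_n-y^j_n).
\]
The point $t$ is in the relative interior of the simplex
$\conv\{y^0_n,\dots,y^j_n\}$. Let $\eta>0$ be its $\wn{\cdot}$-distance to the
union of the facets, and let $z$ be the minimizer over $C_n$ of
\begin{equation}\label{penalty}
v\mapsto\wn{v-t}^2+\Big(\frac{\eta}{2\rho}\Big)^2\norm{v-c}^2 .
\end{equation}
Let $c^j_n$ be the projection of $z$ onto $\{v:\norm{v-c}\le2\rho\}$, and
\[
\rho^j_n=\min\big\{\rho,\ \tfrac12\dist_w(c^j_n,\aff\{y^0_n,\dots,y^j_n\})\big\}.
\]
The output is $x_n=c^d_n$.
\end{alg}

For $d=0$ only the first display is used, and we get a shrinking projection
method fed by one orbit and one probe.

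\begin{thm}\label{thB}
Suppose that $\HH$ is separable, that $(T_n)$ is admissible and that
$\dim F\le d$. Then Algorithm \ref{algDim}, started at any step, converges
strongly to a point of $F$.
\end{thm}

Recall from \cite{BC} that $T:\HH\to\HH$ belongs to the \emph{$\TT$-class} if
$\ps{p-Tx,x-Tx}\le0$ for all $x\in\HH$ and $p\in\Fix(T)$. Equivalently,
\begin{equation}\label{tclass}
\norm{Tx-p}^2\le\norm{x-p}^2-\norm{x-Tx}^2 .
\end{equation}
The same condition for mappings of $C$ into itself defines the $\TT_C$-class
\cite{Chancelier}.

\begin{thm}\label{thC}
Let $C=\HH$ be infinite dimensional, $d\ge0$ and $\liminf\kappa_n\le d+1$. For
every method with budget $(\kappa_n)$ there is an admissible sequence of
continuous $\TT$-class mappings, with $\dim F\le d$, which the method does not
solve.
\end{thm}

\begin{thm}\label{thD}
Let $C=\HH$ be infinite dimensional and $\liminf\kappa_n\le1$. For every method
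with budget $(\kappa_n)$ there is an admissible sequence of metric projections
onto closed convex sets, with $F$ a singleton, which the method does not solve.
\end{thm}

Together, the four theorems give the following.

\begin{cor}
Let $C=\HH$ be separable and infinite dimensional. There is a method with budget
$(\kappa_n)$ which solves
\begin{itemize}
\item[(a)] all admissible sequences if and only if $\kappa_n\to\infty$;
\item[(b)] all admissible sequences with $\dim F\le d$ if and only if
$\liminf\kappa_n\ge d+2$;
\item[(c)] all admissible sequences of nonexpansive mappings with a unique common
fixed point if and only if $\liminf\kappa_n\ge2$.
\end{itemize}
\end{cor}

\begin{rem}
We do not know whether the conditions in (a), and in (b) for $d\ge1$, remain
necessary when the mappings are nonexpansive. The lower bounds do not cover
randomized methods, nor methods which can return to earlier mappings.
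\end{rem}

\section{Examples of admissible sequences}\label{examples}

A $\TT_C$-class sequence is \emph{coherent} \cite{BC,Chancelier} if $F$ contains
the weak cluster points of every bounded sequence $(z_n)$ in $C$ for which
$\sum\norm{z_{n+1}-z_n}^2$ and $\sum\norm{z_n-T_nz_n}^2$ are finite. We shall use
the following standard fact. A sequence in $\HH$ converges weakly if its distance
to each point of a nonempty set is nonincreasing and its weak cluster points
belong to that set. The next proposition is the weak half of the principle in
\cite{BC}.

\begin{prop}
A coherent $\TT_C$-class sequence with $F\ne\emptyset$ is admissible.
\end{prop}

\begin{proof}
Complete an orbit $(y_n)_{n\ge m}$ by arbitrary first terms. By \eqref{tclass} it
is bounded and both series converge. Its weak cluster points are therefore in
$F$, and the fact above applies.
\end{proof}

The converse is false. Let $R\neq\mathrm{Id}$ be a nonexpansive mapping of
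$C\subset\HH$ into itself with a fixed point, and let
$T_n=\mathrm{Id}+(R-\mathrm{Id})/(n+2)$. This $\TT_C$-class sequence is admissible
\cite{Reich}, while any constant sequence outside $F$ contradicts coherence.

Other admissible sequences are given by the proximal mappings of $\gamma_nf$,
where $f$ is proper, convex, lower semicontinuous and has a minimizer,
$\gamma_n>0$ and $\sum\gamma_n=\infty$ \cite{BL}. One can also take the
projections onto finitely many closed subspaces, in any order in which each
occurs infinitely often \cite{AA}.

Finally, let $\{S(t):t\ge0\}$ be a strongly continuous nonexpansive semigroup on
$C\subset\HH$ with a common fixed point. Let $T_n=S(t_n)$, where $t_n>0$,
$t_n\to0$ and $\sum t_n=\infty$. Then $F$ is the set of common fixed points of the
semigroup. Each trajectory $t\mapsto S(t)x$ is uniformly continuous, so its
Ces\`aro means are asymptotic to convex combinations of the points of the
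corresponding orbit. These means converge weakly to a point of $F$ \cite{BB}.
Hence $(T_n)$ is admissible in mean and Theorem \ref{thA} applies. The
corresponding result of \cite{Chancelier} requires $\limsup t_n>0$.

\section{Proof of Theorems \ref{thA} and \ref{thB}}\label{proofAB}

In a Hilbert space, the points $p_n=P_{C_n}x_0$ satisfy
$\norm{p_n-x_0}\le\dist(x_0,C_\infty)$ and, for $m\ge n$,
$\norm{p_m-p_n}^2\le\norm{p_m-x_0}^2-\norm{p_n-x_0}^2$. This gives the well known
strong convergence
\begin{equation}\label{shrink}
P_{C_n}x_0\to P_{C_\infty}x_0 .
\end{equation}

\begin{lem}\label{lemprobe}
Consider a probe whose evaluations are included in \eqref{cuts}. Suppose that
$c_n\to c\in C_\infty$ strongly and that $\rho_n\to\rho>0$. Then $(y_n)$ is an
orbit from some time on, and $\limsup\norm{y_n-c}\le\rho$.
\end{lem}

\begin{proof}
The last assertion follows from $\norm{y_n-c_n}\le\rho_n$. Choose $N$ such that
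$\norm{c_n-c}\le\rho/4$ and $\rho_n\ge\rho/2$ for $n\ge N$. Suppose that
$\norm{y_n-c}\le\rho/4$ for some $n\ge N$, as is the case after a restart. Since
$c\in C_{n+1}$, we get $\norm{T_ny_n-c}\le\rho/4$, and so
$\norm{T_ny_n-c_{n+1}}\le\rho_{n+1}$. Thus $y_{n+1}=T_ny_n$, and by induction
there is no further restart.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
(i) By \eqref{shrink}, $x_n\to c=P_{C_\infty}x_0$. By Lemma \ref{lemprobe}, a tail
of the $j$-th probe is an orbit contained in the closed ball of center $c$ and
radius $2/j$. This ball therefore meets $F$. As $j$ is arbitrary, $c\in F$. Since
$F\subset C_\infty$, we have $c=P_Fx_0$.

(ii) We show by induction that each $y^j$ is started finitely often. This is
clear for $j=0$. If it holds for $j-1$, the last run $(u_i)_{i\ge0}$ of $y^{j-1}$
is an orbit. There are thus $p\in F$ and a finitely supported rational
probability vector $\lambda$ such that $u=\sum\lambda_iu_i$ satisfies
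$\norm{u-p}\le2^{-j-1}$. If $y^j$ were started infinitely often, it would be
started at $u$ after the last start of $y^{j-1}$. By \eqref{qne} it would then
stay within $2^{-j-1}$ of $p$, hence within $2^{-j}$ of $u$. It would never be
started again, a contradiction.

Let $\bar z^j$ be the final value of $z^j$, $j\ge1$. The last run of $y^j$ is an
orbit within $2^{-j}$ of $\bar z^j$, so $\dist(\bar z^j,F)\le2^{-j}$. At every
time, $z^{j+1}$ is a convex combination of points of the current run of $y^j$,
so $\norm{z^{j+1}-z^j}\le2^{-j}$. Therefore $\norm{x_n-\bar z^j}\le2^{1-j}$ for
large $n$. The sequence $(x_n)$ is Cauchy, and its limit belongs to the closed set
$F$.
\end{proof}

\begin{lem}\label{lemmin}
Let $t_n\rightharpoonup t$, $c_n\to c$ and $\mu_n\to\mu>0$. The minimizer $z_n$ of
$f_n(v)=\wn{v-t_n}^2+\mu_n\norm{v-c_n}^2$ over $C_n$ converges strongly to the
minimizer $z$ of $f(v)=\wn{v-t}^2+\mu\norm{v-c}^2$ over $C_\infty$.
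\end{lem}

\begin{proof}
Since $f_n(z_n)\le f_n(z)$, the sequence $(z_n)$ is bounded. Since $f_n\to f$
uniformly on bounded sets, $\limsup f(z_n)\le f(z)$. The weak cluster points of
$(z_n+z)/2$ are in $C_\infty$, so $\liminf f((z_n+z)/2)\ge f(z)$ by weak lower
semicontinuity. We conclude with
\[
\tfrac{\mu}{4}\norm{z_n-z}^2\le\tfrac12f(z_n)+\tfrac12f(z)-f\big(\tfrac{z_n+z}{2}\big).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
All the centers $c^j_n$ belong to $C_n$, since $c^j_n$ lies on the segment
$[c,z]$ or equals $c$. We prove by induction on $j\le d$ that $c^j_n$ converges
strongly to some $c^j\in C_\infty$, that $\rho^j_n$ converges to some $\rho^j$, and
that one of the following holds:
\begin{itemize}
\item[$(a_j)$] $\rho^j=0$ and $c^j\in F$;
\item[$(b_j)$] $\rho^j>0$, the sequences $y^0,\dots,y^{j+1}$ converge weakly to
affinely independent points $q_0,\dots,q_{j+1}$ of $F$, and
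$\norm{q_{j+1}-c^j}\le\rho^j$.
\end{itemize}
Since $(b_d)$ contradicts $\dim F\le d$, this will prove the theorem.

For $j=0$, we use \eqref{shrink} and $y^0_n\rightharpoonup q_0\in F$ to get
$\rho^0=\frac12\wn{c^0-q_0}$. If $\rho^0=0$, then $(a_0)$ holds. Otherwise Lemma
\ref{lemprobe} gives $y^1_n\rightharpoonup q_1\in F$ with
$\norm{q_1-c^0}\le\rho^0<\wn{q_0-c^0}$. Thus $q_1\ne q_0$ and $(b_0)$ holds.

Let $j\ge1$. We always have $\norm{c^j_n-c^{j-1}_n}\le2\rho^{j-1}_n$ and
$\rho^j_n\le\rho^{j-1}_n$. Hence $(a_{j-1})$ implies the two convergences and
$(a_j)$.

Suppose that $(b_{j-1})$ holds. Put $c=c^{j-1}$, $\rho=\rho^{j-1}$ and
$\Sigma=\conv\{q_0,\dots,q_j\}\subset F$. The points $y^0_n,\dots,y^j_n$ converge
for $\wn{\cdot}$, so they are affinely independent for large $n$. Denote by
$L_n,t_n,\eta_n,z_n$ the quantities computed at time $n$. The sequence $(L_n)$ is
nondecreasing and bounded, and its limit is at least
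$\sum_{i<j}\norm{q_i-q_j}$. Therefore $t_n$ converges weakly to a point $t$ in
the relative interior of $\Sigma$, with $\norm{t-q_j}\le\rho$. In particular
$\norm{t-c}\le2\rho$. Moreover, $\eta_n$ tends to the $\wn{\cdot}$-distance
$\eta>0$ from $t$ to the union of the facets of $\Sigma$.

By Lemma \ref{lemmin}, $z_n$ converges strongly to the minimizer $z$ of
\eqref{penalty} over $C_\infty$. Comparing with $t\in F\subset C_\infty$, we see
that the minimum is at most $\eta^2$. Hence $\wn{z-t}\le\eta$ and
$\norm{z-c}\le2\rho$. It follows that $c^j_n\to c^j=z$. Expressing distances to
affine hulls by Gram determinants, we also get
\[
\rho^j_n\to\rho^j=\min\{\rho,\tfrac12\dist_w(z,\aff\Sigma)\}.
\]
If $\rho^j=0$, then $z\in\aff\Sigma$, and $\wn{z-t}\le\eta$ forces $z\in\Sigma$.
This gives $(a_j)$. If $\rho^j>0$, Lemma \ref{lemprobe} gives
$y^{j+1}_n\rightharpoonup q_{j+1}\in F$ with
$\norm{q_{j+1}-z}\le\rho^j<\dist_w(z,\aff\Sigma)$. Thus
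$q_{j+1}\notin\aff\Sigma$, which gives $(b_j)$.
\end{proof}

\section{Proof of Theorem \ref{thC}}\label{proofC}

Put $k=d+1$ and write $\HH=E\times\R$. Suppose that a method with
$\liminf\kappa_n\le k$ solves all the sequences described in the theorem. We may
assume that it never asks twice for the same point during one step. We first show
that the method can rely only on the orbits which it follows forever. We then
show that $k$ such orbits are too few.

A \emph{play} is a decreasing sequence $(K_n)_{n\ge0}$ of nonempty closed convex
subsets of $E$. Put $K_\infty=\bigcap_nK_n$. Given a play, we run the method with
the following answers. We keep a compact interval $I$ of positive length,
initially $[0,1]$. When $u=(y,s)$ is asked at step $n$, we replace $I$, by a fixed
rule, with a subinterval at most half as long which does not contain $s$. We then
answer $P_{K_n\times I}u$.

Let $Y_n\subset E$ be the set of first components of the points asked at step
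$n$, and let $\xi_n$ be the first component of $x_n$. Both depend only on
$K_0,\dots,K_n$. A \emph{track} is a sequence $(y_n)_{n\ge m}$ in $E$ with
$y_{n+1}=P_{K_n}y_n$. It is \emph{followed} if $y_n\in Y_n$ for all $n\ge m$. If
$K_\infty\ne\emptyset$, every track converges weakly to a point of $K_\infty$, by
the fact recalled in Section \ref{examples}.

\begin{lem}\label{realize}
Let $G\subset K_\infty$ be the convex hull of at least one and at most $k$ points.
If $G$ contains the weak limits of all followed tracks, then $(\xi_n)$ converges
strongly to a point of $G$. In particular, $(\xi_n)$ converges strongly whenever
$K_\infty\ne\emptyset$.
\end{lem}

\begin{proof}
Let $\gamma$ belong to all the intervals $I$, and put $F=G\times\{\gamma\}$. Let
$Z_n\subset\HH$ be the set of points asked at step $n$. For $u\in Z_n$, let
$D=K_n\times I$ be the set used to answer. Then $F\subset D$ and $u\notin D$. We
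shall choose radii $r_n\in(0,1]$ tending to $0$, such that the closed balls
$B(u,r_n)$, $u\in Z_n$, are disjoint. Outside these balls put $T_n=P_F$. On
$B(u,r_n)$ put
\[
T_nx=\theta P_Dx+(1-\theta)P_Fx+\Delta h,
\]
where
\[
\theta=1-\norm{x-u}/r_n,\qquad \Delta=\theta(1-\theta)\norm{P_Dx-P_Fx}^2,
\]
and $h=h_{n,u}$ is a small nonzero vector orthogonal to $P_Du$, $P_Fu$ and
$Z_{n+1}$. The mapping $T_n$ is continuous, fixes the points of $F$ and reproduces
our answers.

For $p\in F$, the function $f(v)=\ps{p-v,x-v}$ is nonpositive at $P_Dx$ and at
$P_Fx$. Its quadratic part is $\norm{v}^2$, so
$f(\theta P_Dx+(1-\theta)P_Fx)\le-\Delta$. Since $F$ and $B(u,1)$ are bounded, we
can take $h$ so small, independently of $r_n$, that $f(T_nx)\le-\Delta/2$ for all
$p\in F$ and $x\in B(u,r_n)$. If $T_nx=x$, this forces $\Delta=0$. Then either
$x=u$, which is not fixed, or $x=T_nx=P_Fx$. Hence $\Fix(T_n)=F$ and $T_n$ is in
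the $\TT$-class.

As $r_n\to0$, the set $T_n(B(u,r_n))$ lies in arbitrarily small neighborhoods of
the compact arc
\[
\{\theta P_Du+(1-\theta)P_Fu+\theta(1-\theta)\norm{P_Du-P_Fu}^2h:\ 0\le\theta\le1\}.
\]
By the choice of $h$, and because $F\cap Z_{n+1}=\emptyset$, this arc meets
$Z_{n+1}$ at most in $P_Du=T_nu$. We can therefore choose the radii so that, for
$u'\in Z_{n+1}$, the set $T_n(B(u,r_n))$ meets $B(u',r_{n+1})$ only if $u'=T_nu$.
Indeed, this puts finitely many smallness conditions on each radius.

Let $(w_n)$ be an orbit. If it is outside the balls at some step, it enters $F$
and stays constant. Otherwise $\norm{w_n-u_n}\le r_n$ with $u_n\in Z_n$ and
$u_{n+1}=T_nu_n$. The first components of $(u_n)$ form a followed track, and the
second components tend to $\gamma$. Thus $(w_n)$ converges weakly to a point of
$F$. The sequence $(T_n)$ is admissible and $\dim F\le d$, so the method solves
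it. This proves the first assertion.

Tracks with different weak limits never meet, and $Y_n$ has at most $k$ elements
for infinitely many $n$. The followed tracks thus have at most $k$ weak limits.
For the last assertion, take for $G$ their convex hull, or any point of
$K_\infty$ if no track is followed.
\end{proof}

A \emph{position} of length $N\ge1$ is a decreasing list
$\sigma=(K_0,\dots,K_{N-1})$ of nonempty polyhedra, that is, finite intersections
of closed half spaces of $E$. The space $E$ itself is allowed. Put
$K(\sigma)=K_{N-1}$. Since $E$ is infinite dimensional, there are unit vectors $e$
orthogonal to any given finite set and such that $K(\sigma)+\R e=K(\sigma)$. We
call them \emph{free}.

Let $Y\subset E$ be finite and let $O_1,O_2$ be open balls with disjoint closures.
A position $\sigma$ is \emph{compatible} with $(Y,O_1,O_2)$ if $K(\sigma)$ contains
$Y$ and meets both balls. If all the initial segments of a play are compatible,
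then $K_\infty$ contains $Y$ and, by weak compactness, meets $\overline{O_1}$ and
$\overline{O_2}$.

For $0\le j\le k$, consider the following statement.
\begin{itemize}
\item[$(\mathbf P_j)$] If $Y$ has $j$ elements, $\sigma$ is compatible with
$(Y,O_1,O_2)$ and $\varepsilon>0$, then $\sigma$ has a compatible extension with a
new step $n$ at which
\[
Y\not\subset Y_n\qquad\text{or}\qquad\dist(\xi_n,\conv Y)<\varepsilon .
\]
\end{itemize}
The distance to the empty set is infinite, so $(\mathbf P_0)$ is false. The next
lemma therefore gives the contradiction which proves Theorem \ref{thC}.

\begin{lem}
$(\mathbf P_k)$ holds, and $(\mathbf P_{j+1})$ implies $(\mathbf P_j)$ for
$0\le j<k$.
\end{lem}

\begin{proof}
For $(\mathbf P_k)$, extend $\sigma$ by repeating $K(\sigma)$ forever. If
$Y\subset Y_n$ at all new steps, then $Y_n=Y$ infinitely often. Every followed
track then reaches $Y$ and stays there. Lemma \ref{realize} with $G=\conv Y$
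gives the result.

Assume $(\mathbf P_{j+1})$, and suppose that $(\mathbf P_j)$ fails for
$Y,O_1,O_2,\sigma,\varepsilon$. Let $\mathcal G$ be the set of compatible
extensions of $\sigma$. At every new step of each of them,
\begin{equation}\label{far}
Y\subset Y_n\qquad\text{and}\qquad\dist(\xi_n,\conv Y)\ge\varepsilon .
\end{equation}

\emph{Step 1: the method is committed to one more track.} We claim that there are
$\tau\in\mathcal G$, of length $M$, and $y\in K(\tau)$ with the following property.
In every extension of $\tau$ belonging to $\mathcal G$, the track with $y_M=y$
satisfies
\begin{equation}\label{locked}
y_n\in Y_n\setminus\conv Y\quad\text{at every step }n\ge M .
\end{equation}
Suppose not. Given a position in $\mathcal G$ of length $M$, consider the finitely
many tracks which start in $Y_{M-1}$ at time $M-1$. Treating them one after
another, we find a strictly longer position in $\mathcal G$ in which each of them
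is, at some step $n$, outside $Y_n$ or inside $\conv Y$. Repeating this, we obtain
a play in which every followed track enters $\conv Y$, where it stays constant.
If $j\ge1$, Lemma \ref{realize} with $G=\conv Y$ contradicts \eqref{far}. If $j=0$,
no track is followed, and the lemma applies to every singleton of $K_\infty$.
This is absurd, since $K_\infty$ has at least two points. The claim is proved.

From now on we consider this track, in extensions of $\tau$ belonging to
$\mathcal G$. Its distance to a point of $O_1$ lying in the last polyhedron is
nonincreasing. It thus stays in a bounded set which does not depend on the
extension. Let $R>0$ bound its distances to the points of $Y$.

Choose $z_i\in K(\tau)\cap O_i$ for $i=1,2$, and add to both points the same small
positive multiple of a free vector orthogonal to $Y\cup\{y,z_1,z_2\}$. Since
$y\notin\conv Y$, the new points satisfy
\begin{equation}\label{good}
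z_i\in K(\tau)\cap O_i,\qquad \dist\big(y,\conv(Y\cup\{z_1,z_2\})\big)>r
\end{equation}
for some $r>0$, which we fix. Call an extension $\tau'\in\mathcal G$ of $\tau$
\emph{good} if \eqref{good} holds for some $z_1,z_2$, with $\tau'$ in place of
$\tau$ and with the current point $y'\in K(\tau')$ of the track in place of $y$.

\emph{Step 2: rotating the track.} Let $\tau'$ be good. Put
$Q=\conv(Y\cup\{z_1,z_2\})$ and $o=P_Qy'$, and write $y'=o+\rho e$ with
$\norm e=1$ and $\rho>r$. Let $e'$ be a free vector orthogonal to $y'$ and $Q$.
Choose an integer $L\ge2$ such that $\rho':=\rho\cos^L\alpha>r$, where
$\alpha=\pi/(2L)$. Put
\[
u_\ell=\cos(\ell\alpha)e+\sin(\ell\alpha)e',\qquad
v_\ell=-\sin(\ell\alpha)e+\cos(\ell\alpha)e' .
\]
We add $L$ steps, intersecting successively with the half spaces
$H_\ell=\{z:\ps{z-o,v_\ell}\ge0\}$, $1\le\ell\le L$. They contain $Q$, because
$\ps{z-o,e}\le0$ and $\ps{z-o,e'}=0$ on $Q$. The new position is thus in
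$\mathcal G$.

Let $w_\ell=o+\rho\cos^\ell(\alpha)\,u_\ell$. Then $w_0=y'$ and
$w_\ell=P_{H_\ell}w_{\ell-1}$. Moreover $w_\ell$ belongs to
$[o,y']+\R e'\subset K(\tau')$, and to $H_i$ for $i\le\ell$, since
$\ps{u_\ell,v_i}=\sin((\ell-i)\alpha)\ge0$. Hence $w_\ell$ is also the projection
of $w_{\ell-1}$ onto the new polyhedron. The track arrives at $y''=o+\rho'e'$.

\emph{Step 3: the output follows the rotation.} Put
$\lambda_0=\min\{1,\varepsilon/(2R)\}$ and
$\varepsilon'=\frac12\min\{\varepsilon,\lambda_0r\}$. Apply $(\mathbf P_{j+1})$ to
$Y\cup\{y''\}$, to $\varepsilon'$ and to balls $O_i'\subset O_i$ with centers $z_i$
and radii less than $\rho'-r$. The resulting position belongs to $\mathcal G$, and
the track stays at $y''$. Since $\dist(y'',Q)=\rho'$, this position is good.

By \eqref{far} and \eqref{locked}, $Y\cup\{y''\}\subset Y_n$ at all the steps just
added. Thus, at one of them, $\norm{\xi_n-b}<\varepsilon'$ for some
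$b\in\conv(Y\cup\{y''\})$. Let $\lambda$ be the weight of $y''$ in $b$. If $j=0$,
then $\lambda=1$. If $j\ge1$, then \eqref{far} gives
$\varepsilon/2\le\dist(b,\conv Y)\le\lambda R$. In both cases
$\lambda\ge\lambda_0$, and
\[
\ps{\xi_n,e'}\ge\lambda\rho'-\varepsilon'\ge\lambda_0r/2 .
\]

We repeat Steps 2 and 3 forever, taking each $e'$ orthogonal to the previous
ones. We obtain a play with $K_\infty\ne\emptyset$, an orthonormal sequence
$(e'_i)$ and times $n_i\to\infty$ such that $\ps{\xi_{n_i},e'_i}\ge\lambda_0r/2$.
Then $(\xi_n)$ does not converge strongly, which contradicts Lemma \ref{realize}.
\end{proof}

\section{Proof of Theorem \ref{thD}}\label{proofD}

A projection cannot act very differently at two nearby points, so we can no
longer send the unobserved orbits to $F$ in one step. We move them slowly, by
means of the following lemma.

\begin{lem}\label{steer}
Let $0<r\le1$ and $M\ge1$. There are an integer $L\ge1$ and $\varepsilon>0$ such
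that, for each $m\in[1,M]$, there are vectors $v_0,\dots,v_L\in\R_+^3$ of equal
norms with the following properties.
\begin{itemize}
\item[(i)] $v_0=(1,0,m)$, and the last two coordinates of $v_L$ are $1$ and $m-r/4$.
\item[(ii)] Let $\beta_\ell=\ps{v_{\ell-1},v_\ell}/\norm{v_\ell}^2\in[0,1]$ and
$\nu_\ell=v_{\ell-1}-\beta_\ell v_\ell$. The third coordinate of $\nu_\ell$ is
nonnegative, and $\ps{\nu_\ell,a}\le0$ whenever $|a_1|\le\varepsilon$,
$|a_2-r|\le\varepsilon$ and $0\le a_3\le2$.
\end{itemize}
\end{lem}

\begin{proof}
For $0\le t\le1$ put
\[
v(t)=\Big(\sqrt{1+m^2-t^2-(m-rt/4)^2},\ t,\ m-rt/4\Big).
\]
The radicand is positive, so $v$ is smooth in $(t,m)\in[0,1]\times[1,M]$. If
$\varepsilon$ is small, then $\ps{v'(t),a}=v_1'(t)a_1+a_2-ra_3/4\ge r/4$ for all $a$
as in (ii). Let $v_\ell=v(\ell/L)$. The norms being equal,
$1-\beta_\ell=O(L^{-2})$. Hence $\nu_\ell=-v'(\ell/L)/L+O(L^{-2})$, uniformly in
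$\ell$ and $m$, and $\ps{\nu_\ell,a}\le0$ for large $L$. The third coordinate of
$v$ is positive and decreasing, so that of $\nu_\ell$ is nonnegative.
\end{proof}

Suppose that a method with $\liminf\kappa_n\le1$ solves all the sequences
described in the theorem. We answer it with the projections onto a decreasing
sequence of closed convex sets $K_n$. The set $\mathcal N=\{n:\kappa_n\le1\}$ is
infinite. For $n\in\mathcal N$, let $a_n$ be the answer given at step $n$, or any
point of $K_n$ if nothing is asked. We shall use the following observation three
times.
\begin{itemize}
\item[$(*)$] The run of the method is unchanged if, at steps $n\in\mathcal N$, the
set $K_n$ is replaced by a closed convex subset containing $a_n$.
\end{itemize}
Suppose that, after such replacements, a point $p$ belongs to all the sets and all
orbits converge weakly to $p$. Then $F=\{p\}$, since every point of $F$ is a
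constant orbit. Consequently $x_n\to p$.

\subsection{Construction of the sets}

Let $g,e_1,e_2,\dots$ be orthonormal. Let $E_N$ be the closed span of
$\{e_i:i>N\}$, let $E=E_0$, and let $B$ be the closed ball of $E$ with center $0$
and radius $4$. For $S\subset E$, put $\widehat S=(S\cap B)+[-1,1]g$. Let
$r_j=1/(2j)$, and let $L_j,\varepsilon_j$ be given by Lemma \ref{steer} for
$r=r_j$ and $M=j$. Choose integers $R_N\ge2$ such that the numbers
$\omega_N=\cos^{R_N}(\pi/(2R_N))$ satisfy $\prod_N\omega_N\ge1/2$.

The construction has stages $N=1,2,\dots$, with $z_1=0$. Stage $N$ begins with one
\emph{opening} step using $\widehat{S_N}$, where
\[
S_N=z_N+\R_+e_N+E_N .
\]
Each stage is a shift or a rotation. Let $j-1$ be the number of earlier shifts,
and consider the run in which $\widehat{S_N}$ would be used forever.

\emph{Shift.} Suppose that, in this run, infinitely many $n\in\mathcal N$ satisfy
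\begin{equation}\label{marked}
|\ps{a_n-z_N,e_N}|\le\varepsilon_j\qquad\text{and}\qquad
|\ps{a_n-z_N,e_{N+1}}|\le\varepsilon_j .
\end{equation}
We use $\widehat{S_N}$ until $L_j$ such steps have occurred after the opening
step, and we call these steps \emph{marked}. We then put
$z_{N+1}=z_N-r_je_{N+1}$.

\emph{Rotation.} Otherwise, take a subsequence $a_n\rightharpoonup a$ in this run.
Then $a\in\widehat{S_N}$ and $\norm{P_Ea-z_N}\ge\varepsilon_j$. If
$\widehat{S_N}$ is replaced by the segment $[a,a_n]$ along the subsequence, every
orbit eventually lies on the last segment used, and so converges weakly to $a$.
By $(*)$, $x_n\to a$ in this run. We can therefore use $\widehat{S_N}$ until a step
of this stage at which
\begin{equation}\label{away}
\norm{P_Ex_n-z_N}>\varepsilon_j/2 .
\end{equation}
We then put $z_{N+1}=z_N$ and $\alpha=\pi/(2R_N)$, and we use successively the sets
$\widehat{S_{N,\ell}}$, $1\le\ell\le R_N$, where
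\[
S_{N,\ell}=z_N+\R_+\big(\cos(\ell\alpha)e_N+\sin(\ell\alpha)e_{N+1}\big)
+\R_+e_{N+1}+E_{N+1}.
\]
The last of them is $\widehat{S_{N+1}}$.

The sets $K_n$ so obtained are decreasing. The points $z_N$ converge to some $z$
with $\norm z\le1$ and $z-z_N\in E_N$. Every $K_n$ contains $z+[-1,1]g$. During
stage $N$, the coordinates of the points of $K_n$ along $e_1,\dots,e_{N-1}$ are
those of $z$. Hence
\begin{equation}\label{weakE}
w_{n+1}\in K_n\text{ for all large }n\quad\Longrightarrow\quad
P_Ew_n\rightharpoonup z .
\end{equation}

\begin{lem}
There are infinitely many shifts.
\end{lem}

\begin{proof}
Let $\gamma$ be a cluster value of $\gamma_n=\ps{a_n,g}$, $n\in\mathcal N$. For
$n\in\mathcal N$, replace the factor $[-1,1]$ of $K_n$ by the interval with
endpoints $\gamma$ and $\gamma_n$. Along any orbit, $|\ps{w_n,g}-\gamma|$ is then
nonincreasing and tends to $0$. By \eqref{weakE} and $(*)$, $x_n\to z+\gamma g$.
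If there were finitely many shifts, then \eqref{away} would hold infinitely often
with $z_N=z$ and a fixed $j$, which is impossible.
\end{proof}

\subsection{Two instances with the same run}

We now make replacements as in $(*)$ so that all orbits converge weakly to
$p=z-g$. The construction above is symmetric in $g$ and $-g$, so the same can be
done with $z+g$. Since $(x_n)$ cannot converge to both points, this will prove
Theorem \ref{thD}.

The replacements are made during disjoint successive \emph{periods}
$i=1,2,\dots$. Each period starts and ends just after an opening step. Period $i$
starts after at least $2i$ shifts have occurred. It carries a parameter $m$,
initially equal to $i$, and proceeds as follows.
\begin{itemize}
\item In a rotation stage $N$, no set is changed, and $m$ becomes $m/\omega_N$.
\item If stage $N$ is the $j$-th shift, we identify $\R^3$ with the span of
$(e_N,e_{N+1},g)$ and apply Lemma \ref{steer} with the current $m$. At the
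$\ell$-th marked step, we intersect $K_n$ with
$\{w:\ps{w-p,\nu_\ell}\le0\}$. Then $m$ becomes $m-r_j/4$.
\end{itemize}
The period ends at the first opening step at which $m<1$. Consider the product of
$m$ by all the $\omega_N$ met so far in the period. It is unchanged by rotations,
and it decreases by at least $r_j/8$ at the $j$-th shift. Hence $0<m\le2i\le j$, so
the lemma applies, and the period is finite because $\sum r_j=\infty$.

At a marked step, the coordinates of $a_n-p$ along $e_N,e_{N+1},g$ are
\[
\ps{a_n-z_N,e_N},\qquad \ps{a_n-z_N,e_{N+1}}+r_j,\qquad \ps{a_n,g}+1\in[0,2].
\]
By \eqref{marked} and Lemma \ref{steer}, the new set contains $a_n$, so $(*)$
applies. It also contains $p$.

Call $\ps{w-p,g}$ the \emph{height} of $w$. Since $\ps{\nu_\ell,g}\ge0$, a point of
any of our sets remains in it when its height is lowered within $[0,2]$.
Consequently the projections do not increase a height lying in $[0,2]$. Along
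every orbit, after the first step, the height is in $[0,2]$ and is nonincreasing.

\begin{lem}\label{period}
Suppose that period $i$ starts in stage $N$, and let $0\le s\le2$. The orbit which
is at $p+(s/i)(e_N+ig)$ at the start of the period is within $3/i$ of $p$ at its
end.
\end{lem}

\begin{proof}
We show that, after the opening step of each stage $N'$ of the period, the orbit
is at $p+\lambda(e_{N'}+mg)$, with the current $m$ and with $0\le\lambda\le2/i$. All
the points computed below are within $2\sqrt2$ of $p$ and have their heights in
$[0,2]$. The constraints given by $B$ and $[-1,1]$ can therefore be ignored.

In a rotation stage, the point does not move while $\widehat{S_{N'}}$ is used.
Since $z-z_{N'}\in E_{N'+1}$, the last $R_{N'}$ steps take it to
$p+\lambda(\omega_{N'}e_{N'+1}+mg)$. This has the required form.

In a shift stage, the points $p+\mu v_\ell$ met below belong to
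$\widehat{S_{N'}}$, so the unmarked steps do not move them. Since
$\nu_\ell\perp v_\ell$, the projection of $p+\mu v_{\ell-1}$, $\mu\ge0$, onto the
half space of the $\ell$-th marked step is $p+\mu\beta_\ell v_\ell$. This point is
in $\widehat{S_{N'}}$, so it is also the projection onto the intersection. The
orbit thus reaches $p+\mu v_{L_j}$ with $0\le\mu\le\lambda$. The next opening step
removes the component of $v_{L_j}$ along $e_{N'}$, and leaves
$p+\mu(e_{N'+1}+(m-r_j/4)g)$.

At the end of the period $0<m<1$, so the distance to $p$ is at most
$2\sqrt2/i\le3/i$.
\end{proof}

Let $(w_n)$ be any orbit. Its distance to $p$ decreases to some $\delta$, and its
height decreases to some $s_\infty\ge0$. At the start of period $i$, for large
$i$, write $w_n=p+h_i+s_ig$ with $h_i\in E$. This point is within
$\norm{h_i}+2/i$ of the starting point in Lemma \ref{period} with $s=s_i$.
Projections being nonexpansive, we obtain at the end of the period
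\[
\delta\le\norm{h_i}+5/i .
\]
On the other hand, $\norm{h_i}^2+s_i^2\to\delta^2$. Hence $s_\infty=0$. Together
with \eqref{weakE}, this gives $w_n\rightharpoonup p$ and completes the proof of
Theorem \ref{thD}. \qed

\end{document}
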